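# THE EVALUATION COMPLEXITY OF DERIVATIVE-FREE CONVEX OPTIMIZATION UNDER LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many exact function values a randomized method needs to minimize a convex, 1-Lipschitz function to accuracy $\varepsilon$ over a given bounded polytope $\Omega\subset\mathbb R^n$ with nonempty interior. We answer this for every such polytope, up to polylogarithmic factors and an additive term $n$. The answer is $d^2$, where $d=d_\varepsilon(\Omega)\le n$ is the value of a semidefinite program built from the constraints. The logarithms involve only the number of constraints and $\operatorname{diam}\Omega/\varepsilon$, so degeneracy and conditioning play no part. The upper bound always holds. It uses only feasible points, evaluated in $\tilde O(1+d)$ parallel batches. The lower bound holds once $d^2$ exceeds $n$ by a polylogarithmic factor, and some such condition is necessary. We count evaluations only and make no claim about arithmetic cost.

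**Key words.** derivative-free optimization, linear constraints, oracle complexity, convex optimization, cutting planes, parallel optimization

**AMS subject classifications.** 90C56, 90C25, 90C60, 68Q25

## 1. Introduction.

Linear equality constraints make derivative-free optimization cheaper, because they remove variables. The effect of inequalities is less clear. Griffin, Kolda, and Lewis [11] observe that, away from degeneracy, inequalities can only decrease the number of search directions. Their experiments suggest that dimension limits generating set search much more than the number of constraints does. Yet they solve a problem with 169 variables in fewer than 10,000 evaluations, while one with 49 variables exhausts a budget of a million. Which feature of a linearly constrained region determines the cost?

We answer this question for convex Lipschitz objectives, with no restriction on the method. Two general upper bounds are known for this class. Cutting methods use $\tilde O(n^2)$ values [16, 19], and random two-point methods use $O(n(\operatorname{diam}\Omega)^2/\varepsilon^2)$ values [7, 20]. Mirror descent improves the second bound on special sets. Lower bounds for exact values were obtained recently by Kerger [15] and by Dorn et al. [6]. These results do not determine the cost on a prescribed polytope. Neither do the complexity bounds for feasible direct search and model-based methods [10, 13], which concern stationarity for particular algorithms. To our knowledge, no characterization valid for every polytope was known.

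We study

$$
\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n: a_j^Tx\le b_j,\ j=1,\dots,m\}. \tag{1.1}
$$

Equalities are assumed eliminated, and $\Omega$ is bounded with nonempty interior, so $m>n$. The function $f$ is convex and 1-Lipschitz on $\Omega$ in the Euclidean norm. Let $N(\Omega,\varepsilon)$ be the least number of exact evaluations, at feasible points, with which a randomized adaptive method returns a feasible $\varepsilon$-minimizer of every such $f$ with probability at least $2/3$.

Define the *effective dimension*

$$
d_\varepsilon(\Omega)=\max_{x,P}\left\{\frac{\operatorname{tr}P}{\varepsilon}\ :\ 0\preceq P\preceq\varepsilon I,\quad a_j^Tx+\|Pa_j\|\le b_j\ \text{ for all } j\right\}. \tag{1.2}
$$

Equivalently, it is the largest value of $\sum_i\min\{1,\sigma_i/\varepsilon\}$ over ellipsoids in $\Omega$ with semiaxes $\sigma_i$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. For $\Omega$ as in (1.1) and $\varepsilon>0$, put $d=d_\varepsilon(\Omega)$ and $\mathcal L=\ln\big(m(2+\operatorname{diam}\Omega/\varepsilon)\big)$.*

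*(a) We have $N(\Omega,\varepsilon)\le C(1+d)^2\mathcal L^{20}$. The evaluations can be made in $C(1+d)\mathcal L^{10}$ parallel batches.*

*(b) If $d^2\ge Cn(1+\ln m)^3$, then $N(\Omega,\varepsilon)\ge c\,d^2/(1+\ln m)^4$. This remains true if $f$ is convex and 1-Lipschitz on $\mathbb R^n$ and may be evaluated anywhere.*

*Consequently, $n+N(\Omega,\varepsilon)$ and $n+d_\varepsilon(\Omega)^2$ always agree up to a factor polynomial in $\mathcal L$.*

The additive $n$ cannot be dropped. The cube $[0,\varepsilon/\sqrt n]^n$ has $d^2=n/4$ and needs no evaluations.

The main difficulty lies in (a). We can afford about $d$ cuts and about $d$ evaluations per cut. When $d\ll n$, this is too little to learn a subgradient, and an estimated cut can exclude the minimizer. We therefore never rely on the validity of an estimated cut. We maintain multipliers on the *true* cuts and keep their weighted sum small by freezing a few linear functions of the multipliers. Each frozen function adds one variable to a center-of-gravity method. The proof shows that far fewer variables are added than cuts are made.

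Several ingredients have precedents. Freezing linear functions comes from discrepancy walks [18], sampling constraints from Clarkson [5], dyadic estimation from continual counting [8], and random finite differences from [16]. When whole subgradients are available, the Steiner-point estimate of [4] already gives comparably few cuts on simplex-like sets, a setting related to the question in [12]. Our contribution to (a) is the count of function values. A semidefinite characterization in a similar spirit is known for statistical estimation on symmetric polytopes [14].

The method is described in §2 and analyzed in §3. In §4 we implement it with feasible evaluations. The lower bound and examples are in §5, and §6 lists what remains open.

## 2. A cutting method for linearly constrained regions.

### 2.1. Covering the feasible region.

The dual of (1.2) shows that $\Omega$ is a scaled convex hull of few vectors, apart from a subspace of dimension at most $2d$.

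**Proposition 2.1.** *There are a subspace $H$ with $\dim H\le 2d$ and vectors $w_1,\dots,w_m$ of norm at most one such that*

$$
\Omega-\Omega\subseteq H+4\varepsilon d\,\operatorname{conv}\{\pm w_1,\dots,\pm w_m\}.
$$

*Proof.* Scale so that $\varepsilon=1$. Problem (1.2) is strictly feasible. Conic duality therefore gives $Y\succeq0$, scalars $y_j$, and vectors $u_j$ with $\|u_j\|\le y_j$ such that, for $X=\sum_ju_ja_j^T$,

$$
\sum_jy_ja_j=0,\qquad Y+\tfrac12(X+X^T)\succeq I,\qquad \operatorname{tr}Y+\sum_jy_jb_j=d .
$$

For $x\in\Omega$ we have $\sum_jy_j(b_j-a_j^Tx)=\sum_jy_jb_j\ge0$. Hence $\operatorname{tr}Y\le d$, and $\sum_jy_j|a_j^Tz|\le2d$ for all $z\in\Omega-\Omega$.

Let $Y_1$ be the spectral part of $Y$ with eigenvalues above $1/2$. Its rank is at most $2d$. The matrix $T=X+Y_1$ satisfies $z^TTz\ge\|z\|^2/2$ for all $z$, so $\|T^{-1}\|\le2$. Take $H=\operatorname{range}(T^{-1}Y_1)$ and $w_j=T^{-1}u_j/(2y_j)$, with $w_j=0$ if $y_j=0$. Then

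$$
z=T^{-1}Y_1z+\sum_j2y_j(a_j^Tz)\,w_j. \qquad\square
$$

### 2.2. Cuts and probes.

We first solve an abstract problem. We are given an integer $k\ge1$, a subspace $H$ of dimension at most $k$, and vectors $w_1,\dots,w_m$ of norm at most one. Let $L\ge L_0$ be an integer with $k,m\le2^L$, where $L_0$ is a sufficiently large absolute constant. Put

$$
\mathcal K=\Big\{h+\sum_jc_jw_j:\ h\in H,\ \|h\|\le2^L,\ \sum_j|c_j|\le k\Big\}.
$$

The method submits points $x_1,x_2,\ldots\in\mathbb R^n$. After $x_i$ is submitted, a hidden vector $g_i$ with $\|g_i\|\le1$ is fixed. It may depend on the entire past, but not on random vectors drawn later. A *probe* returns $\langle g_i,v\rangle$ for a chosen $v$ and any existing $i$.

**Theorem 2.2.** *Let $S=kL^{10}$. Algorithm 1 below submits at most $S$ points. With probability at least $0.9$, it makes at most $2S^2$ probes in at most $3S$ batches, and no $x^*\in\mathcal K$ satisfies*

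$$
\langle g_i,x^*-x_i\rangle\le-1\quad\text{for all } i. \tag{2.1}
$$

An *$r$-probe estimate* of $g_i$ is $r^{-1}\sum_{l=1}^r\langle g_i,\gamma_l\rangle\gamma_l$, where the $\gamma_l$ are fresh standard Gaussian vectors.

### 2.3. Parameters.

The method runs for $B$ blocks of $K$ steps, where

$$
K=L^5,\quad B=kL^5,\quad S=KB,\quad R=2^{5L},\quad \rho=3\sqrt L,\quad \Gamma=7L^7,\quad \Lambda=16L\Gamma .
$$

We use $L\ge L_0$ without further comment. In particular, $S\le2^{2L}$, and at most $2L$ powers of two lie in $[1,B]$. Let $\tau_b$ be the largest power of two dividing $b$. Then $\sum_{b\le B}\tau_b\le2LB$, and iterating $b\mapsto b-\tau_b$ reaches zero in at most $2L$ moves.

Let $W$ have columns $w_j$, and define a seminorm by

$$
\|F\|_\diamond^2=\min_v\ \big\{\|v\|^2+S\,\|W^T(F-v)\|_L^2\big\}. \tag{2.2}
$$

Here $\|\cdot\|_L$ is the $\ell_L$ norm, so $\|\cdot\|_\infty\le\|\cdot\|_L\le2\|\cdot\|_\infty$ on $\mathbb R^m$. Note that $\|F\|_\diamond\le\|F\|$ and $|\langle F,w_j\rangle|\le2\|F\|_\diamond$. With $v$ the minimizer in (2.2), put $y(F)=v/\|F\|_\diamond$. Throughout, normalizing a zero vector gives zero.

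### 2.4. The model.

The state consists of a matrix $M\in\mathbb R^{t\times D}$ with one row per submitted point, vectors $\beta\in\mathbb R^t$ and $\theta\in\mathbb R^D$, and a set $I$ of *integrated* columns. The other columns are *pending*. For each row we store an estimate $\hat g_i$ of $g_i$. The matrices $G$ and $\hat G$ have rows $g_i^T$ and $\hat g_i^T$. Vectors indexed by rows are padded with zeros as rows are added.

Columns are of three types.

- An *exact* column with direction $y$ has entries $\langle g_i,y\rangle$ in all present and future rows. Each entry costs one probe.
- A *sketched* column with direction $y$ has entries $\langle\hat g_i,y\rangle$ in all present and future rows.
- A *formal* column has prescribed entries in the present rows and zeros in future rows.

Let $\phi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/2$ for $-1\le s\le0$, and $s+1/2$ for $s\ge0$. This function is convex and nondecreasing, and $\phi'$ is 1-Lipschitz. Define

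$$
\mathcal E(z;u,u')=\sum_{i=1}^t\phi\big((Mz)_i-\beta_i+u_i\big)+\tfrac12\|z/R+u'\|^2-\theta^Tz,
$$

$$
V(u,u')=\min_{z_{I^c}}\ \left[-\ln\int e^{-\mathcal E(z;u,u')}\frac{dz_I}{(2\pi R^2)^{|I|/2}}\right].
$$

By Prékopa's theorem [3], the bracket is jointly convex in $(z_{I^c},u,u')$ and strongly convex in $z_{I^c}$. Thus $V$ is convex and the minimizer is unique.

At $(u,u')=0$, fix $z_{I^c}$ at this minimizer and give $z_I$ the density proportional to $e^{-\mathcal E}$. With expectations under this law, set

$$
U=V(0,0),\qquad \bar z=\mathbb Ez,\qquad \lambda_i=\mathbb E\,\phi'\big((Mz)_i-\beta_i\big),\qquad F=G^T\lambda,\qquad \hat F=\hat G^T\lambda .
$$

The method knows all of these except $F$. Initially there are no rows or columns, and $U=0$.

### 2.5. Updating the model.

There are three operations.

*Pin.* Append a pending column $M_l$ and set $\theta_l=\langle M_l,\lambda\rangle$.

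*Integrate.* Move one pending column into $I$.

*Cut.* This is used only when no column is pending. Let $x^{\rm e}$ and $x^{\rm s}$ be the sums $\sum_l\bar z_ly_l$ over the exact and the sketched columns respectively, where $y_l$ is the direction of column $l$. Submit $x_i=x^{\rm e}+x^{\rm s}$. Form an $S$-probe estimate $g^\circ$ of $g_i$. With $e=x^{\rm s}/\|x^{\rm s}\|$, use one more probe to form

$$
\hat g_i=g^\circ+\langle g_i-g^\circ,e\rangle e .
$$

Append row $i$ to $M$ and set $\beta_i=(M\bar z)_i$, using the $\bar z$ from before the cut. Since $\hat g_i$ is exact along $x^{\rm s}$,

$$
\beta_i=\langle g_i,x_i\rangle. \tag{2.3}
$$

Integrations and cuts are called *steps*. We write $\lambda^b,F^b,\hat F^b$ for the values after block $b$; they vanish for $b=0$.

---

**Algorithm 1. Cutting with pinned multipliers**

1. Draw independent *levels* $\ell_1,\dots,\ell_m\in\{0,\dots,L\}$ with $\Pr(\ell_j\le\ell)=2^{\ell-L}$. Pin, as exact columns, an orthonormal basis of $H$ and every $w_j$ of level zero. Set $\tilde F^0=0$.
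2. For $b=1,\dots,B$:

   **(a)** Repeat $K$ times: integrate a column if one is pending, and otherwise cut. After each cut, while there is a unit vector $\mu\in\mathbb R^t$ orthogonal to all existing *spectral* columns with $\|\hat G^T\mu\|_\diamond>L$, pin $\mu$ as a formal column and call it spectral.

   **(b)** For each power of two $\tau\le B$, let $a=\tau\lfloor b/\tau\rfloor$. Pin the formal column $(\lambda^b-\lambda^a)/\|\lambda^b-\lambda^a\|$ and the sketched column with direction $y(\hat F^b-\hat F^a)$.

   **(c)** Let $a=b-\tau_b$. Form a fresh $\tau_b$-probe estimate $g_i^b$ of every existing $g_i$, and set $\tilde F^b=\tilde F^a+\sum_i(\lambda^b_i-\lambda^a_i)g_i^b$.

   **(d)** Pin, as an exact column, every $w_j$ not yet pinned for which $|\langle\tilde F^b,w_j\rangle|\ge\ell_j\Lambda$.

---

Part (a) prevents large single moves of $F$, and part (b) prevents small moves from adding up in one direction. Parts (c) and (d) detect and freeze the values $\langle F,w_j\rangle$ that still grow.

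## 3. Theoretical properties.

### 3.1. The effect of one operation.

**Proposition 3.1.** *A pin changes neither $U$ nor $\lambda$. A step never decreases $U$, and a cut increases it by at least $1/7$. If all columns have norm at most $2\sqrt S$, then the change $\mu$ of $\lambda$ in one step satisfies*

$$
\|\mu\|\le\rho,\qquad\|M^T\mu\|\le\rho/R, \tag{3.1}
$$

*where $M$ is the matrix after the step.*

*Proof.* Put $p=(\lambda,\bar z/R)$. Keeping the minimizer fixed and applying Jensen's inequality gives the upper bound in

$$
U+\langle p,q\rangle\le V(q)\le U+\langle p,q\rangle+\tfrac12\|q\|^2,\qquad q=(u,u'). \tag{3.2}
$$

Since $V$ is convex, the upper bound forces $\nabla V(0)=p$, which gives the lower bound. Integration by parts in $z_I$ and optimality in $z_{I^c}$ give

$$
M^T\lambda+\bar z/R^2=\theta. \tag{3.3}
$$

After a pin, the choice of $\theta_l$ makes the old minimizer, extended by $z_l=0$, stationary. So $U$ and $\lambda$ are unchanged.

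Mark quantities after a step with $+$. We show that $V^+\ge V$ pointwise and that $U^+-U\le\rho^2/2$.

For a cut, $V^+\ge V$ because $\phi\ge0$. Also $U^+-U=-\ln\mathbb Ee^{-\phi(s)}$, where $s=(Mz)_i-\beta_i$ is log-concave with mean zero. By Grünbaum's inequality for log-concave laws [17], each of the events $s\ge0$ and $s\le0$ has probability at least $1/e$. Hence

$$
e^{-3/2}\le\mathbb Ee^{-\phi(s)}\le1-(1-e^{-1/2})/e\le e^{-1/7}.
$$

For the integration of column $l$, regard the bracket defining $V$ as a function $Y$ of $z_l$. It is $R^{-2}$-strongly convex, so $\int e^{-Y}dz_l/\sqrt{2\pi R^2}\le e^{-\min Y}$. This gives $V^+\ge V$. At $q=0$ and the old minimizer, Jensen's inequality gives $Y(\bar z_l+s)\le U+\frac12s^2(\|M_l\|^2+R^{-2})$. Therefore

$$
U^+-U\le\tfrac12\ln(1+R^2\|M_l\|^2)\le\tfrac12\ln(1+4R^2S)\le\rho^2/2. \tag{3.4}
$$

Now combine the lower bound in (3.2) for $V$ with the upper bound for $V^+$, at $q=p-p^+$. This yields $\|p^+-p\|^2\le2(U^+-U)\le\rho^2$, and hence $\|\mu\|\le\rho$. By (3.3), $M^T\mu=-(\bar z^+-\bar z)/R^2$, which has norm at most $\rho/R$. $\square$

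The next proposition involves only the true vectors $g_i$.

**Proposition 3.2.** *If all columns have norm at most $2\sqrt S$ and $x^*$ satisfies (2.1), then*

$$
U\le D\rho^2/2-\langle F,x^*\rangle .
$$

*Proof.* Take $u=Gx^*$. By (2.1) and (2.3), $u_i-\beta_i\le-1$, so the $i$th term of $\mathcal E$ is at most $(Mz)_i^2/2$. Set $z_{I^c}=0$ and let $Z\sim N(0,R^2\mathrm{Id})$ in the integrated coordinates. Then

$$
V(u,0)\le-\ln\mathbb E\,e^{-\|M_IZ\|^2/2+\theta_I^TZ}\le\tfrac12\ln\det(\mathrm{Id}+R^2M_I^TM_I)\le D\rho^2/2 .
$$

The second inequality uses the symmetry of $Z$. The third uses Hadamard's inequality and the numerical bound in (3.4). By (3.2), $V(u,0)\ge U+\langle F,x^*\rangle$. $\square$

It remains to show that both $D\rho^2$ and $|\langle F,x^*\rangle|$ are much smaller than $S$.

### 3.2. Three likely events.

Let $\Psi$ be the family of all functions $\psi(j)=\max_{b\le B}|\langle Z^b,w_j\rangle|$, where $Z^0=0$ and

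$$
Z^b=Z^{b-\tau_b}+\Gamma\cdot\big(\text{a sum of }\tau_b\text{ vectors from }\{0,\pm w_1,\dots,\pm w_m\}\big).
$$

This family is fixed before the run, and $|\Psi|\le(2m+1)^{2LB}\le2^{3L^2B}$.

**Proposition 3.3.** *With probability at least $0.9$, all of the following hold.*

*(E1) For every $\mu$, $\ \|(\hat G-G)^T\mu\|_\diamond\le\frac L2\|\mu\|$.*

*(E2) For every $b$ and $j$, with $\mu=\lambda^b-\lambda^{b-\tau_b}$,*

$$
\Big|\sum_i\mu_i\langle g_i^b-g_i,w_j\rangle\Big|\le L^{3/2}\|\mu\|/\sqrt{\tau_b}.
$$

*(E3) At most 100 indices have level zero. For every $\psi\in\Psi$ and $1\le\ell\le L$, if the set $\{j:\psi(j)>(\ell-\frac12)\Lambda\}$ contains no index of level below $\ell$, then it contains at most $4L^2B$ indices of level $\ell$.*

*Proof.* For (E1), condition on everything before the probes of one cut, including its vector $g$. Write $g=\|g\|g_0$ with $\|g_0\|=1$, and decompose $\gamma_l=\alpha_lg_0+\gamma_l^\perp$. Let $\chi^2=\sum_{l=1}^S\alpha_l^2$, and let $\alpha_0$ be an auxiliary standard normal variable. Then

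$$
\xi=\alpha_0g_0+\chi^{-1}\sum_{l=1}^S\alpha_l\gamma_l^\perp
$$

is standard Gaussian and independent of $\chi$. With $\eta=\|g\|\chi/S$,

$$
g^\circ-g=\eta\xi+r^\circ,\qquad r^\circ=(\chi^2/S-1)g-\eta\alpha_0g_0,\qquad\mathbb E\|r^\circ\|^2\le3/S .
$$

Since $\hat g-g=(\mathrm{Id}-ee^T)(g^\circ-g)$, we obtain $\hat g-g=\eta\xi+r$ with $\mathbb E\|r\|^2\le4/S$.

The vectors $\xi_i$ from successive cuts are independent. Complete them to the rows of an $S\times n$ standard Gaussian matrix $\Xi$. As $\|\cdot\|_\diamond\le\|\cdot\|$, the Chevet–Gordon inequality [9] gives

$$
\mathbb E\sup_{\|\mu\|\le1}\|\Xi^T\mu\|_\diamond\le\sqrt S+\mathbb E\|\xi\|_\diamond\le\sqrt S+2\sqrt S\,\mathbb E\|W^T\xi\|_\infty\le5\sqrt{SL}.
$$

By Markov's inequality and the $\chi^2$ tail bound, with probability at least $0.97$ this supremum is at most $500\sqrt{SL}$, $\sum_i\|r_i\|^2\le400$, and every $\eta_i\le2/\sqrt S$. Then (E1) holds with the constant $1000\sqrt L+20\le L/2$.

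For (E2), condition on everything before part (c) of block $b$. The sum is a linear combination of independent centered products of two Gaussians of variance at most one. Its coefficient vector has norm $\|\mu\|/\sqrt{\tau_b}$. By Bernstein's inequality [21], it exceeds $s\ge1$ times this norm with probability at most $2e^{-cs}$. Take $s=L^{3/2}$ and a union bound over the $mB\le2^{3L}$ pairs. The failure probability is at most $0.01$.

For (E3), the expected number of indices of level zero is at most one. Next fix $\psi$ and $\ell$, and condition on which indices have level at most $\ell$. Each of these has level exactly $\ell$ with probability $1/2$, independently. So the second assertion fails for this pair with probability at most $2^{-4L^2B}$. Markov's inequality and a union bound show that (E3) fails with probability at most $0.02$. $\square$

From now on assume (E1)–(E3). The rest of this section is deterministic.

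### 3.3. Bounding the movement of $F$.

**Proposition 3.4.** *For all $X,X'\in\mathbb R^n$, we have $|\langle y(X),X'\rangle|\le\|X'\|_\diamond$ and*

$$
\|X+X'\|_\diamond^2\le\|X\|_\diamond^2+2\|X\|_\diamond\langle y(X),X'\rangle+(L-1)\|X'\|_\diamond^2 .
$$

*Proof.* Let $v,v'$ be the minimizers in (2.2) for $X,X'$. Put $a=W^T(X-v)$, $a'=W^T(X'-v')$, and $J=\nabla\frac12\|\cdot\|_L^2$. Optimality gives $v=SWJ(a)$, so

$$
\langle v,X'\rangle=\langle v,v'\rangle+S\langle J(a),a'\rangle .
$$

The first claim follows from the Hölder and Cauchy–Schwarz inequalities. For the second, use $v+v'$ in (2.2), together with the smoothness inequality $\|a+a'\|_L^2\le\|a\|_L^2+2\langle J(a),a'\rangle+(L-1)\|a'\|_L^2$; see [1, 2]. $\square$

By (E1), a vector $\mu$ supported on $s$ rows satisfies

$$
\|\hat G^T\mu\|_\diamond\le(\sqrt s+L/2)\|\mu\|. \tag{3.5}
$$

Together with Proposition 3.4, this bounds the norm of each sketched column by $\sqrt S+L/2\le2\sqrt S$. Exact and formal columns have norm at most $\sqrt S$. Hence Propositions 3.1 and 3.2 apply throughout the run.

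**Proposition 3.5.** *There are at most $4S/L^2$ spectral columns. If $\tau$ is a power of two, $a$ is a multiple of $\tau$, and $0\le a\le B-\tau$, then*

$$
\|\lambda^{a+\tau}-\lambda^a\|\le K\rho\sqrt{2\tau},\qquad\|F^{a+\tau}-F^a\|_\diamond\le\Gamma\sqrt\tau .
$$

*Proof.* The spectral columns $\mu$ are orthonormal, and (E1) gives $\|G^T\mu\|>L/2$ for each of them. Since $\|G\|_{\rm Frob}^2\le S$, there are at most $4S/L^2$.

Let $\mu$ now be the change of $\lambda$ in one step. Split it into its entry in the new row, if there is one, its projection on the existing spectral columns, and the remainder. By (3.1), the projection has norm at most $\rho/R$. The remainder is controlled by the stopping test in part (a). With (3.5),

$$
\|\hat G^T\mu\|_\diamond\le(1+L/2)\rho+(\sqrt S+L/2)\rho/R+L\rho\le2L\rho .
$$

Let $a\le b<a+\tau$, and put $X=\hat F^b-\hat F^a$ and $X'=\hat F^{b+1}-\hat F^b$. Then $\|X'\|_\diamond\le2KL\rho$ and $\|X\|_\diamond\le2SL\rho$. If $b>a$, the direction $y(X)$ was pinned in part (b), so (3.1) gives $|\langle y(X),X'\rangle|\le K\rho/R$. If $b=a$, then $X=0$. By Proposition 3.4,

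$$
\|X+X'\|_\diamond^2\le\|X\|_\diamond^2+L(2KL\rho)^2 .
$$

Summing over $b$ gives $\|\hat F^{a+\tau}-\hat F^a\|_\diamond\le6L^7\sqrt\tau$.

In the same way, the formal columns of part (b) give $\|\lambda^{b+1}-\lambda^a\|^2\le\|\lambda^b-\lambda^a\|^2+2(K\rho)^2$. This proves the bound on $\lambda$. By (E1), passing from $\hat F$ to $F$ adds at most $\frac L2K\rho\sqrt{2\tau}\le L^7\sqrt\tau$. $\square$

### 3.4. Bounding the number of columns.

Proposition 3.5 implies that the whole trajectory of $F$ has a short approximate description. Such a trajectory cannot raise many of the values $\langle F,w_j\rangle$ while avoiding a random sample of the indices.

**Proposition 3.6.** *We have $|\langle F^B,w_j\rangle|\le(L+1)\Lambda$ for every $j$, and the final number of columns satisfies $D\le9S/L^2$.*

*Proof.* By (E2) and Proposition 3.5, each increment in part (c) has error at most $\Gamma$ on every $w_j$. Hence $|\langle\tilde F^b-F^b,w_j\rangle|\le2L\Gamma$. One block changes $\langle F,w_j\rangle$ by at most $2\Gamma$. After $w_j$ is pinned, (3.1) limits all further change to $S\rho/R\le1$.

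Put $P_j=\max_{b\le B}|\langle F^b,w_j\rangle|$. The rule in part (d) now gives

$$
P_j\le\ell_j\Lambda+3L\Gamma\ \text{ for all } j,\qquad P_j\ge\ell_j\Lambda-2L\Gamma\ \text{ if } w_j\text{ is pinned}. \tag{3.6}
$$

The first claim follows.

By Proposition 3.5 and (2.2), we can write $F^b-F^{b-\tau_b}=v+r$ with $\|v\|\le\Gamma\sqrt{\tau_b}$ and $\|W^Tr\|_\infty\le\Gamma$. Apply the perceptron update to $v$: while some $|\langle v,w_j\rangle|$ exceeds $\Gamma$, subtract $\Gamma\operatorname{sign}(\langle v,w_j\rangle)w_j$ from $v$. Each subtraction lowers $\|v\|^2$ by more than $\Gamma^2$, so there are at most $\tau_b$ of them. The sum of the subtracted vectors approximates $F^b-F^{b-\tau_b}$ within $2\Gamma$ on every $w_j$. Consequently, some $\psi\in\Psi$ satisfies $|\psi(j)-P_j|\le4L\Gamma$ for all $j$.

Fix $\ell\ge1$. By (3.6) and $\Lambda=16L\Gamma$, the set $\{j:\psi(j)>(\ell-\frac12)\Lambda\}$ contains every pinned index of level $\ell$ and no index of lower level. By (E3), at most $100+4L^3B$ of the $w_j$ are pinned in total. Adding the other columns,

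$$
D\le k+4S/L^2+4LB+100+4L^3B\le9S/L^2. \qquad\square
$$

### 3.5. Proof of Theorem 2.2.

Suppose that $x^*=h+\sum_jc_jw_j\in\mathcal K$ satisfies (2.1). The basis of $H$ was pinned when $F=0$, so (3.1) gives $|\langle F^B,h\rangle|\le2^LS\rho/R\le1$. At most $D$ of the $S$ steps are integrations. Propositions 3.1, 3.2, and 3.6 give

$$
\frac{S-D}{7}\le U\le\frac{9LD}{2}+1+k(L+1)\Lambda\le\frac{300\,S}{L}.
$$

This is impossible, since $D\le9S/L^2$ and $L\ge L_0$.

The stored estimates use at most $S(S+1)$ probes, the exact columns at most $SD$, and part (c) at most $2LBS$. The total is at most $2S^2$. Each cut needs one batch, and each block needs two more. $\square$

## 4. Implementation with feasible evaluations.

*Proof of Theorem 1.1(a).* Translate and scale so that $0\in\Omega$ and $\varepsilon=12$. Take $H$ and the $w_j$ from Proposition 2.1, and let $k=\lceil48d\rceil$. Then $\Omega\subseteq\mathcal K$ for an admissible $L=O(\mathcal L)$. Let $x^*$ minimize $f$. We run Algorithm 1 and stop it if it would exceed $2S^2$ probes. Fix $\delta=1/(100S^3)$.

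*Defining the cuts.* Given a submitted point $x$, let $p$ be its projection onto $\Omega$ and let $\nu=(x-p)/\|x-p\|$. Choose a coordinate cube, of some side $a>0$, that lies in the interior of $\Omega$ and within distance $6$ of $p$. Draw $x'$ uniformly from it and evaluate $f(x')$. Almost surely $f$ is differentiable at $x'$. Define

$$
g=\tfrac13\big(\nabla f(x')+\nu+\zeta\xi\big),
$$

where $\xi$ is standard Gaussian. Choose $\zeta>0$ so small that, except with probability $\delta$, both $\|\zeta\xi\|\le1$ and $\|\zeta\xi\|\max_{y\in\Omega}\|y-x\|\le3$.

Outside this exceptional event, $\|g\|\le1$. Moreover $\langle\nu,x^*-x\rangle\le-\|x-p\|$ and $\|x'-x\|\le6+\|x-p\|$, so convexity gives

$$
3\langle g,x^*-x\rangle\le f(x^*)-f(x')+9 .
$$

Thus (2.1) holds unless one of the points $x'$ is an $\varepsilon$-minimizer. To apply Theorem 2.2, replace $g$ by zero on the exceptional event. With exact probes, the best point $x'$ is then an $\varepsilon$-minimizer with probability at least $0.9-S\delta$.

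*Simulating the probes.* Choose $h>0$ so that $h'=h\sqrt n$ is less than the distance from the cube to the boundary of $\Omega$. The remainder $r(v)=f(x'+v)-f(x')-\langle\nabla f(x'),v\rangle$ is convex and nonnegative. The ball of radius $h$ lies in the convex hull of the points $\pm h'e_l$, where the $e_l$ are the coordinate vectors. Hence the largest finite-difference error $\omega=\sup_{\|v\|=1}r(hv)/h$ satisfies

$$
h\omega\le\sum_{l=1}^n\big[f(x'+h'e_l)+f(x'-h'e_l)-2f(x')\big].
$$

Averaging the $l$th term over the $l$th coordinate leaves two boundary integrals of a first difference. Each has length $h'$ and integrand at most $h'$ in absolute value. So each term has mean at most $2h'^2/a$, and $\mathbb E\omega\le2n^2h/a$. Take $h$ so small that this is at most $\zeta\delta$.

Orthonormalize the successive probe directions for each $g$. We then need $\langle g,v\rangle$ only for unit vectors $v$ orthogonal to the earlier ones. For such $v$, the variable $\langle\xi,v\rangle$ is a fresh standard normal, which we generate. We replace $\langle\nabla f(x'),v\rangle$ by $(f(x'+hv)-f(x'))/h$, at the cost of one feasible evaluation. This changes the conditional law of the answer by at most $\omega/\zeta$ in total variation.

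The simulated and exact runs therefore differ by at most $2S^3\delta$ in total variation, and the success probability exceeds $2/3$. The method uses at most $2S^2+S$ evaluations in at most $3S$ batches. $\square$

The evaluations in a batch can finish in any order. With $p$ processors and unit evaluation times, the total evaluation time is $\tilde O\big((1+d)+(1+d)^2/p\big)$. Under the hypothesis of Theorem 1.1(b), this is optimal up to logarithms for all $p\le d$.

## 5. Lower bound and examples.

### 5.1. The lower bound.

We use a maximum of random linear functions. Kerger's argument [15] also rests on the fact that a transcript constrains the pieces of such a maximum separately. We claim no novelty for the case of a ball. We give a full proof because we need a rotation-invariant hard distribution, which can be placed inside a polytope with few facets.

**Proposition 5.1.** *Let $\gamma_1,\dots,\gamma_t$ be independent standard Gaussian vectors in $\mathbb R^p$, and let $s=\sum_i\gamma_i$. Suppose a method makes $Q$ adaptive queries $z$, each answered by $\max_i\langle\gamma_i,z\rangle$ and the least maximizing index. If it returns $u$ with $\|u\|\le1$, then*

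$$
\mathbb E\langle s,u\rangle^2\le4Q\ln(2t)+t .
$$

*Proof.* We may assume that the method is deterministic. For $J=(i_1,\dots,i_Q)$, consider the auxiliary run in which query $q$ is answered by $(\langle\gamma_{i_q},z_q\rangle,i_q)$. Given its transcript, the $\gamma_i$ are independent standard Gaussians on affine subspaces, with means $m_i^J$ orthogonal to those subspaces' directions. Each query adds to $\sum_i\|m_i^J\|^2$ either zero or the square of a conditionally standard normal variable. Hence $\mathbb E\exp(\frac14\sum_i\|m_i^J\|^2)\le2^{Q/2}$.

Let $E_J$ be the event that the true run has index sequence $J$. On $E_J$ the two runs coincide. Given the auxiliary transcript, $E_J$ imposes a separate system of linear inequalities on each $\gamma_i$. Let $\pi_i^J$ be the conditional probability of the $i$th system.

It follows that, given the true transcript $\mathcal T$, the $\gamma_i$ are independent, and each is a standard Gaussian on an affine subspace conditioned on a convex set. By the Brascamp–Lieb inequality [3], each has covariance at most the identity. So $\operatorname{Var}(\langle s,u\rangle\mid\mathcal T)\le t$.

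Conditioning a standard Gaussian on an event of probability $\pi$ moves its mean by at most $\sqrt{2\ln(1/\pi)}$. Thus $\mu_i=\mathbb E[\gamma_i\mid\mathcal T]$ satisfies $\|\mu_i\|^2\le\|m_i^J\|^2+2\ln(1/\pi_i^J)$ on $E_J$. Therefore

$$
\mathbb E\,e^{\frac14\sum_i\|\mu_i\|^2}\le\sum_J\mathbb E\Big[e^{\frac14\sum_i\|m_i^J\|^2}\prod_i(\pi_i^J)^{1/2}\Big]\le t^Q2^{Q/2}.
$$

By conditional independence and Jensen's inequality,

$$
\mathbb E\big\|\mathbb E[s\mid\mathcal T]\big\|^2=tp-\sum_i\mathbb E\operatorname{tr}\operatorname{Cov}(\gamma_i\mid\mathcal T)=\mathbb E\sum_i\|\mu_i\|^2\le4Q\ln(2t).
$$

Adding the conditional variance proves the claim. $\square$

**Theorem 5.2.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $\ell=1+\ln m$. If $\Omega$ contains a $p$-dimensional ball of radius $\sigma\le\varepsilon$ and $p\sigma^2\ge C_1\ell\varepsilon^2$, then*

$$
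N(\Omega,\varepsilon)\ge c_1\Big(\frac{p\sigma}{\varepsilon\ell}\Big)^2 .
$$

*The bound also holds when infeasible points may be evaluated.*

*Proof.* Scale so that $\varepsilon=1$, and center the ball at the origin. Let $\Pi$ be the orthogonal projection onto its span, which we identify with $\mathbb R^p$. Put $t=\lfloor p\sigma^2/(C_1\ell)\rfloor\ge1$ and $r=32\sqrt{2t}$. With $\gamma_i$ and $s$ as above, define

$$
h(z)=\frac{\max_i\langle\gamma_i,z\rangle}{4\sqrt p},\qquad f(x)=h(\Pi x)+\tfrac12(\|\Pi x\|-r)_+,\qquad z^*=-\frac{32\,s}{\sqrt p}.
$$

For large $C_1$, the following hold together with probability at least $0.9$:

$$
\tfrac34p\le\|\gamma_i\|^2\le4p\ \text{ and }\ \langle\gamma_i,s-\gamma_i\rangle\ge-\tfrac p4\ \text{ for all } i,\qquad\|s\|^2\le2pt,\qquad z^*\in\Omega .
$$

Indeed, $p\ge C_1\ell t$ and $t<m$. The norm bounds follow from $\chi^2$ tails. The inner-product bounds add at most $te^{-p/(128t)}$ to the failure probability. Finally, the ball lies in $\Omega$, so $b_j\ge\sigma\|\Pi a_j\|$. Thus $z^*$ violates each constraint with probability at most $e^{-p\sigma^2/(2048t)}\le e^{-C_1\ell/2048}$.

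On this event $f$ is convex and 1-Lipschitz on $\mathbb R^n$, $\|z^*\|\le r$, and $f(z^*)\le-4$. A successful output $x$ therefore has $f(x)\le-3$. Let $z$ be the projection of $\Pi x$ onto the ball of radius $r$. Since $h$ is $\frac12$-Lipschitz,

$$
\frac{\langle s,z\rangle}{4t\sqrt p}\le h(z)\le f(x)\le-3 .
$$

So $u=z/r$ satisfies $\langle s,u\rangle^2\ge tp/16$ with probability at least $1/2$. Each value of $f$ can be computed from one query of Proposition 5.1. A method with $Q$ evaluations must therefore have $tp/32\le4Q\ln(2t)+t$. As $p\ge64$ and $\ln(2t)\le\ell$, we obtain $Q\ge tp/(256\ell)$. $\square$

*Proof of Theorem 1.1(b).* Let $\varepsilon\ge\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of an optimal $P$ in (1.2). They sum to $\varepsilon d$, and $\sum_{p\le n}1/p\le\ell$. Hence some $p$ has $p\sigma_p\ge\varepsilon d/\ell$. The region contains a $p$-dimensional ball of radius $\sigma_p$. If $C\ge C_1$, then $p\sigma_p^2\ge\varepsilon^2d^2/(n\ell^2)\ge C_1\ell\varepsilon^2$. Theorem 5.2 now applies. $\square$

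### 5.2. Examples.

*Bound constraints.* For a box with sides $s_i$, every feasible $P$ has $P_{ii}\le\min\{\varepsilon,s_i/2\}$, and a diagonal matrix attains these bounds. Hence $d=\sum_i\min\{1,s_i/(2\varepsilon)\}$.

*A budget constraint.* For the simplex $\Sigma_n=\{x\ge0:\sum_ix_i\le1\}$, we have $\operatorname{tr}P\le\sum_ix_i\le1$. For each $p\le n$, it contains a $p$-dimensional ball of radius $1/(2p)$. Thus $d$ is within a factor two of $\min\{n,1/\varepsilon\}$. Apply Theorem 5.2 with $p=\min\{n,\lfloor1/(4C_1\ell\varepsilon^2)\rfloor\}$ and $\sigma=\min\{\varepsilon,1/(2p)\}$. Together with Theorem 1.1(a), this gives $N=\tilde\Theta(\min\{n,1/\varepsilon\}^2)$ whenever $n$ and $1/\varepsilon$ exceed a sufficiently large multiple of $\ell$.

*Both together.* The effective dimension is additive over products, since the diagonal blocks of a feasible $P$ are feasible for the factors. Take $\Omega=[0,1]^p\times\Sigma_{p^2}$ and $\varepsilon=1/p$, with $p$ large. The two general bounds quoted in §1 give $\tilde O(p^4)$ and $O(p^5)$. Here $d=\Theta(p)$, and Theorems 1.1(a) and 5.2 give $N=\tilde\Theta(p^2)$. Up to logarithms, solving the whole problem costs as much as one finite-difference gradient.

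## 6. Conclusions.

For convex Lipschitz objectives on a bounded polytope, one semidefinite program determines the number of function values required, up to logarithmic factors and the cost of one finite-difference gradient. Adding inequalities can only lower the effective dimension. Their number enters only through logarithms, and their degeneracy does not enter at all.

Three questions remain. Our constants and logarithmic powers are large and arithmetic is not counted, so a practical method with the same guarantee is still needed. When $d^2$ is below $n$, the upper bound holds but need not be tight. Finally, we have not treated the smooth nonconvex objectives of [11], for which a characterization valid for every polytope is, to our knowledge, open.
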